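# Optimal sequencing depths for smooth cell populations in Wasserstein space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Should every cell in a single-cell RNA-sequencing experiment be read to the same depth? Kim, Kubal and Schiebinger showed that $m$ reads at a well-chosen common depth recover a population of intrinsic dimension $k$ and mean sparsity $s$ to within $(s/m)^{1/(k+2)}$ in $W_p$, for $1\le p\le2$. We improve this exponent when expression is an unknown $\gamma$-smooth function, not necessarily injective, of $k$ unobserved uniform coordinates. The minimax error over all sequencing designs is
$$(s/m)^{\frac{\gamma}{k+2\gamma}}+m^{-\frac{\gamma}{k+2\gamma+2(\gamma-1)(1-1/p)}},$$
up to a logarithmic factor in the second term, with constants independent of the number of genes. A design fixed in advance attains this rate by combining a few deep cells with many shallower ones. For $\gamma>1$ and fixed $s$, every common depth loses a power of $m$.

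## 1. Introduction

Single-cell RNA sequencing observes each cell through finitely many reads. With a fixed budget of reads, the experimenter must decide how many cells to profile and how accurately to measure each one. Kim, Kubal and Schiebinger [7] studied this decision for the empirical distribution of the measured profiles, and obtained a Wasserstein error of order $m^{-1/(k+2)}$. They estimate $k$ to be between 7 and 10 in their datasets. At $k=10$, halving their bound takes 4096 times as many reads.

Their estimator spends the same effort on two tasks: locating the states that cells occupy, and finding out how often each state occurs. If expression varies smoothly with the state of a cell, these tasks have different needs. A few accurately measured cells locate all states, because the others can be interpolated. Frequencies need many more cells, but each of these has to be placed only roughly among states that are already known. In this paper we build a design on this distinction and show that it is optimal up to logarithms.

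### 1.1. Setup and contributions

We use the measurement model of [7]. Let $\Delta\subset\mathbb R^d$ be the probability simplex, with the $\ell_1$ norm $\|\cdot\|$. Cells have i.i.d. profiles $X\sim\mu\in\mathcal P(\Delta)$. Given $X$, the reads of a cell are i.i.d. genes with law $X$. We write $\|X\|_0$ for the number of nonzero coordinates.

In [7], $n$ cells form one pool, and each of $m$ reads goes to cell $i$ with probability $u_i$. The noisy empirical distribution $\widehat\mu_n(m)$ puts mass $1/n$ on each cell's vector of read frequencies. Let $p\in[1,2]$ and $s=\mathbb E\|X\|_0$, and let $k$ exceed both $2p$ and the upper Wasserstein dimension of $\mu$. Under a lower bound on the weights $u_i$, the main result of [7] is that, with high probability,
$$W_p(\widehat\mu_n(m),\mu)\lesssim (s/m)^{1/(k+2)}\qquad\text{for } n\asymp (m/s)^{k/(k+2)}.\tag{1.1}$$

We allow any estimator and any allocation of the reads, and ask:

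1. **(I)** How many reads suffice to choose a nearly best population from a list?
2. **(II)** What is the smallest error attainable with $m$ reads when the population is smooth?
3. **(III)** Can a single pool attain that error?

Theorem 2.3 answers (I) with a bound that involves neither $d$ nor $s$. Theorem 2.4, the main result, and the lower bound of Theorem 2.5 answer (II). The exponent equals that of (1.1) at smoothness $\gamma=1$ and is strictly larger for every $\gamma>1$. Theorem 2.6 answers (III) in the negative. Corollary 2.7 shows that the rate (1.1) can be kept when the smoothness assumption fails.

### 1.2. Comparison to related work

Zhang, Ntranos and Tse [20] studied the allocation of reads for moments and other low-dimensional summaries. With two genes, our model is a binomial mixture. Its Wasserstein rates at a common depth were studied in [16, 18], and Lee and Kennedy [9] found pointwise minimax rates for a smooth mixing density at prescribed depths.

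The closest work on design is by Liu [12]. For an unrestricted scalar mixing law, Liu shows that unequal depths improve the $W_1$ rate from $(m\log m)^{-1/4}$ to $m^{-1/3}$, and that sequential designs do no better. That paper also treats vector observations. We share two devices with it. One is to compare a cell's reads with their own prefix, which comes from multilevel Monte Carlo [6]. The other is to reveal latent information when proving lower bounds for sequential designs. Our results concern smooth populations on an unknown support in high dimension, where the exponent depends on both $\gamma$ and $p$.

Smooth images of the uniform distribution were studied without a read budget in [10, 14]. Smooth densities on cubes and on unknown manifolds were studied in [5, 13, 15]. From $n$ samples with Gaussian noise of level $\sigma$, Lee, Kwon and Chae [10] obtain $W_1$ error $n^{-\gamma/(k+2\gamma)}+\sigma$ up to logarithms, and a lower bound $n^{-\gamma/(k+2\gamma-2)}$. Formally balancing these two sampling terms against $\sigma=\sqrt{n/m}$ gives the exponents $\gamma/(k+4\gamma)$ and $\gamma/(k+4\gamma-2)$. The exponent in Theorem 2.4 is larger than both when $\gamma>1$.

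Several other ingredients are borrowed:

- estimation by pairwise tests [3], with tests built from Kantorovich potentials [2, 10];
- minimum distance estimation [19] and sample compression [1];
- a stopping rule in the style of Lepski [11];
- the fact that approximation from random points need not lose a logarithm [8];
- moment matching for lower bounds [16, 18].

To our knowledge, the minimax rate in the number of reads is new, as are the multilevel $W_p$ test and the folded population that determine it.

### 1.3. Organization

Section 2 contains the definitions and the theorems. Section 3 proves them in the order stated. Section 4 lists what remains open.

## 2. Main results

### 2.1. Preliminaries

Throughout, $p\in[1,2]$, $k\in\mathbb N$, $\gamma\ge1$ and $L>0$. Constants $c,C>0$ depend only on $(k,\gamma,L)$ unless stated otherwise. In particular they never depend on $d$, $s$ or $m$. A number is *dyadic* if it is an integer power of 2.

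The distance $W_p$ is taken with respect to $\ell_1$, so our upper bounds also hold for every $\ell_q$ ground metric. The risk of an estimator is
$$\mathcal E_p(\widehat\mu,\mu)=\big(\mathbb E\,W_p^p(\widehat\mu,\mu)\big)^{1/p}.$$

**Definition 2.1.** Let $\lambda$ be the uniform distribution on $[0,1]^k$. Let $\mathcal H$ be the set of maps $g:[0,1]^k\to\Delta$ whose partial derivatives of all orders $0\le|\alpha|<\gamma$ exist and satisfy
$$\|\partial^\alpha g(z)-\partial^\alpha g(z')\|\le L|z-z'|^{\min(1,\gamma-|\alpha|)}.$$
Set
$$\mathcal M_s=\Big\{g_\#\lambda:\ g\in\mathcal H,\ \int\|g\|_0\,d\lambda\le s\Big\},\qquad A_p(\mu)=\inf_{g\in\mathcal H}W_p(\mu,g_\#\lambda).$$

Neither $g$ nor the latent coordinates of any cell are observed. The image of $g$ may fold, cross itself or touch the boundary of $\Delta$.

**Definition 2.2.** A *design with $m$ reads* takes at most $m$ reads in turn. Each comes from a new cell or an earlier one, and this choice may depend on past reads and on independent randomness. A design is *fixed* if the number of cells and their depths are set in advance.

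We use two forms of Bernstein's inequality [4, Chapter 2]. Let $P_nG$ be the average of $n$ i.i.d. copies of $G$, let $PG=\mathbb EG$, and let $1\le H\le n$. Each of the following holds with probability at least $1-2e^{-H}$:
$$|(P_n-P)G|\le C\big(\|G\|_{L^2}\sqrt{H/n}+\|G\|_{L^\infty}H/n\big),\tag{2.1}$$
$$|(P_n-P)G|\le Cb\sqrt{H/n}\quad\text{if }\mathbb P(|G|>bx)\le e^{-x}\text{ for all }x\ge1.\tag{2.2}$$
We also use the Poincaré inequality on a cube $Q$ of side $a$. A Lipschitz function $F$ with mean $\bar F$ on $Q$ satisfies $\int_Q|F-\bar F|^2\le Ca^2\int_Q|\nabla F|^2$.

### 2.2. Theorems

We begin with question (I).

**Theorem 2.3.** *Let $\epsilon\in(0,\frac12]$, $M,K\in\mathbb N$, $\ell=\log(3K/\epsilon)$ and $H\ge\log M+2\ell$. In each case below there are a fixed design and a rule that selects a member $\widehat\nu$ of any list $\nu_1,\dots,\nu_M\in\mathcal P(\Delta)$ of measures with at most $K$ atoms each. The design does not depend on the list.*

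*(a) With at most $C\ell^3H\epsilon^{-2p}$ reads, for every $\mu$,*
$$\mathcal E_p(\widehat\nu,\mu)\le C\big(\min_aW_p(\nu_a,\mu)+\epsilon\big).$$

*(b) Let $k\ge2$, let $h\in[\epsilon,\frac12]$ be dyadic, and suppose $H\ge h^{-k}$. With at most $C\ell^3H\epsilon^{-2}(h/\epsilon)^{2-2/p}$ reads, for every $\mu$,*
$$\mathcal E_p(\widehat\nu,\mu)\le C\big(\min_aW_p(\nu_a,\mu)+A_p(\mu)+\epsilon\big).$$
*This design uses at most $C\ell^2H(h/\epsilon)^2$ cells, each of depth at most $C\ell\epsilon^{-2}$.*

For question (II), we build the list from a small number of deeply sequenced cells. Put
$$\kappa=k+2\gamma+2(\gamma-1)\Big(1-\frac1p\Big).$$

**Theorem 2.4.** *Assume $k\ge2$, or $k=p=1$. For all $m\ge3$ and $s\ge1$ there are a fixed design with $m$ reads and an estimator $\widehat\mu$ such that every $\mu$ with $\mathbb E\|X\|_0\le s$ satisfies*
$$\mathcal E_p(\widehat\mu,\mu)\le C\left[A_p(\mu)+\Big(\frac sm\Big)^{\frac{\gamma}{k+2\gamma}}+\Big(\frac{\log^4m}{m}\Big)^{\frac\gamma\kappa}\right].\tag{2.3}$$

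The term $A_p(\mu)$ vanishes on $\mathcal M_s$. The design consists of $O(\log m)$ pools, with one depth per pool. Exact control of the depths is not needed: the random allocation of [7] may be used within each pool (Remark 3.4).

The next theorem shows that both rate terms are necessary, even for designs that react to the data.

**Theorem 2.5.** *Let $2k+2\le s\le\min(d,m)$. For every design with $m$ reads and every estimator,*
$$\sup_{\mu\in\mathcal M_s}\mathbb E\,W_p(\widehat\mu,\mu)\ge c\left[\Big(\frac sm\Big)^{\frac{\gamma}{k+2\gamma}}+m^{-\frac\gamma\kappa}\right].$$

The bounds agree up to a constant whenever the term containing $s$ dominates in (2.3). For example, if $p=1$ and in addition $s\ge\log^4m$, the minimax risk has exact order $(s/m)^{\gamma/(k+2\gamma)}$. The proof shows that in this case, observing every cell's latent coordinates would not improve the rate. For $p>1$ and $\gamma>1$ there is an extra cost, which comes from nearby folds of the population.

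We turn to question (III). The *one-pool experiment* is the experiment of [7] described in Section 1.1.

**Theorem 2.6.** *Let $k\ge2$ and $m\ge3$.*

*(a) Suppose the weights satisfy $u_i\ge c_*/n$ for all $i$. They may depend on the profiles. For a suitable $n$, equal to $(m/s)^{(k+2\gamma-2)/(k+4\gamma-2)}$ up to logarithmic factors, the one-pool experiment admits an estimator with*
$$\mathcal E_p(\widehat\mu,\mu)\le C\Big[A_p(\mu)+\Big(\frac{s\log^4m}m\Big)^{\frac{\gamma}{k+4\gamma-2}}\Big]$$
*whenever $\mathbb E\|X\|_0\le s\le m$. Here $C$ also depends on $c_*$.*

*(b) Let $u_i=1/n$, $2k+2\le s\le d$ and $\iota>0$. For every $n$ and every estimator in the one-pool experiment,*
$$\sup_{\mu\in\mathcal M_s}\mathbb E\,W_p(\widehat\mu,\mu)\ge c_\iota\, m^{-\frac{\gamma}{k+4\gamma-2}-\iota}.$$

Since $\kappa<k+4\gamma-2$ for $\gamma>1$, no common depth is optimal when $s$ is fixed. The table gives the exponent $e$ such that $\epsilon^{-e+o(1)}$ reads are needed for error $\epsilon$ on $\mathcal M_s$, with $s$ fixed and $k>2p$. The first row combines (1.1) with Remark 3.6.

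| Method | Exponent $e$ | $k=10,\ \gamma=2$ | $k=10,\ \gamma=4$ |
|---|---|---|---|
| Noisy empirical distribution [7] | $k+2$ | 12 | 12 |
| Best estimator, one pool | $(k+4\gamma-2)/\gamma$ | 8 | 6 |
| Best design, $W_2$ | $(k+3\gamma-1)/\gamma$ | 7.5 | 5.25 |
| Best design, $W_1$ | $(k+2\gamma)/\gamma$ | 7 | 4.5 |

Finally, one does not have to know whether the population is smooth.

**Corollary 2.7.** *Compute $\widehat\mu_n(m)$, for any $n\le m$, and the estimator $\widehat\mu$ of Theorem 2.4. With $m$ further reads one can select $\widehat\nu\in\{\widehat\mu_n(m),\widehat\mu\}$ so that, for every $\mu$ and conditionally on the two candidates,*
$$\mathcal E_p(\widehat\nu,\mu)\le C\Big[\min\big\{W_p(\widehat\mu_n(m),\mu),\,W_p(\widehat\mu,\mu)\big\}+\Big(\frac{\log^4m}m\Big)^{\frac1{2p}}\Big].$$

The dimension parameter in (1.1) exceeds $2p$, so the last term is of smaller order than (1.1). Thus $\widehat\nu$ keeps the rate of [7] under the hypotheses of [7].

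## 3. Proofs

### 3.1. Proof of Theorem 2.3

Two candidates will be compared by estimating the mean of a test function. The first lemma constructs this function and controls its local oscillation.

**Lemma 3.1.** *Let $\nu,\nu'$ be finitely supported and $D=W_p(\nu,\nu')$. There are a function $f:\Delta\to\mathbb R$ of oscillation at most 16 and a 1-Lipschitz function $R:\Delta\to[0,2]$ such that, for all $\mu'\in\mathcal P(\Delta)$ and $x,x'\in\Delta$,*
$$\tfrac12D^p-4W_p^p(\mu',\nu')\le\int f\,d\mu'\le-\tfrac12D^p+4W_p^p(\mu',\nu),\tag{3.1}$$
$$\|R\|_{L^p(\mu')}\le D+\min\{W_p(\mu',\nu),W_p(\mu',\nu')\},\tag{3.2}$$
$$|f(x)-f(x')|\le32\|x-x'\|\big(R(x)+\|x-x'\|\big)^{p-1}.\tag{3.3}$$

*Proof.* Let $\pi$ be an optimal plan. Linear programming duality gives $\phi$ on $\operatorname{supp}\nu$ and $\psi$ on $\operatorname{supp}\nu'$ such that $\psi(y')-\phi(y)\le\|y-y'\|^p$, with equality on $\operatorname{supp}\pi$. Add a common constant so that $\int\psi\,d\nu'=-\int\phi\,d\nu=D^p/2$. Define
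$$f(x)=\min_{y\in\operatorname{supp}\nu}\big\{\phi(y)+4\|x-y\|^p\big\},\qquad R(x)=\min_{(y,y')\in\operatorname{supp}\pi}\max\{\|x-y\|,\|x-y'\|\}.$$
The oscillation bound holds because $\Delta$ has diameter at most 2.

Since $\|y-y'\|^p\le2\|x-y\|^p+2\|x-y'\|^p$, all $y\in\operatorname{supp}\nu$ and $y'\in\operatorname{supp}\nu'$ satisfy
$$\psi(y')-2\|x-y'\|^p\le f(x)\le\phi(y)+4\|x-y\|^p.$$
Integrating against optimal couplings gives (3.1). On $\operatorname{supp}\pi$, both $R(y)$ and $R(y')$ are at most $\|y-y'\|$. Hence $R$ has norm at most $D$ in $L^p(\nu)$ and in $L^p(\nu')$. As $R$ is 1-Lipschitz, (3.2) follows.

Let $y_*$ attain $f(x)$ and let $(y,y')$ attain $R(x)$. Since $\psi(y')\ge\phi(y)$,
$$\phi(y_*)\ge\psi(y')-\|y_*-y'\|^p\ge\phi(y)-2\|x-y_*\|^p-2R(x)^p.$$
Minimality gives $\phi(y_*)+4\|x-y_*\|^p\le\phi(y)+4R(x)^p$. Together these imply $\|x-y_*\|\le3R(x)$. With $e=\|x-x'\|$ we obtain
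$$f(x')-f(x)\le4\big[(\|x-y_*\|+e)^p-\|x-y_*\|^p\big]\le8e(3R(x)+e)^{p-1}.$$
Exchanging $x$ and $x'$ and using $R(x')\le R(x)+e$ proves (3.3). ∎

Fix $\theta=1/200$ and $C_1=2080/\theta$. Splitting according to whether $\|x-x'\|\le\theta R(x)/64$, we deduce from (3.3) that
$$|f(x)-f(x')|\le\theta R(x)^p+C_1\|x-x'\|^p.\tag{3.4}$$

The next lemma is the minimum distance method of [19]. It is the reason that $d$ and $s$ do not appear in the theorem.

**Lemma 3.2.** *Let $S\subset\Delta$ have at most $2K$ points. From the first $t$ reads of a cell one can compute $\widetilde X_t\in S$ such that*
$$\|\widetilde X_t-X\|\le3\operatorname{dist}(X,S)+2\xi(t),\qquad\mathbb P(\xi(t)>x\mid X)\le8K^2e^{-tx^2/2}.$$

*Proof.* Put $|x|_S=\max_{y,y'\in S}|\langle\operatorname{sign}(y-y'),x\rangle|$. This seminorm is at most $\|x\|$, with equality on $S-S$. Let $\widehat X_t$ be the vector of read frequencies, let $\widetilde X_t$ minimize $|\widehat X_t-y|_S$ over $y\in S$, and put $\xi(t)=|\widehat X_t-X|_S$. If $y\in S$ is nearest to $X$, then
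$$\|\widetilde X_t-y\|\le2|\widehat X_t-y|_S\le2\xi(t)+2\|X-y\|.$$
This gives the first claim. The second follows from Hoeffding's inequality and a union bound. ∎

*Proof of Theorem 2.3.*

**Step 1: the design.** Put $\delta_0=1$ in case (a) and $\delta_0=(h\epsilon^{p-1})^{1/p}$ in case (b). Let $\delta_j=2^{-j}\delta_0$, and let $J\le2\ell$ be the least index with $\delta_J\le\epsilon$. For $0\le j\le J$, pool $j$ consists of $n_j$ new cells of depth $t_j$, where
$$t_j=\lceil10\ell\delta_j^{-2}\rceil,\qquad n_0=\lceil\ell^2H(\delta_0/\epsilon)^{2p}\rceil,\qquad n_j=\lceil\ell H(\delta_j/\epsilon)^{2p}\rceil\quad(j\ge1).$$
Then $\sum_jn_jt_j\le C\ell^3H\delta_0^{2p-2}\epsilon^{-2p}$ and $\sum_jn_j\le Cn_0$. In case (b), $(\delta_0/\epsilon)^{2p}=(h/\epsilon)^2$. This gives all the stated counts.

**Step 2: the rule.** For $a<b$, apply Lemma 3.1 to $(\nu_a,\nu_b)$ and Lemma 3.2 to the union of their supports. For a cell, write $Y_j=f(\widetilde X_{t_j})$ and $\xi_j=\xi(t_j)$. By the choice of $t_j$,
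$$\mathbb P(\xi_j>x\delta_j)\le e^{-3\ell x^2}\qquad(x\ge1).\tag{3.5}$$

Put $C_0=8C_1$ and $b_j=C_0\delta_j^p$. Let $\sigma$ be the first $j\ge1$ with $|Y_j-Y_{j-1}|>4b_{j-1}$, or $\infty$ if there is none. Set $\bar Y_j=Y_{\min(j,\sigma-1)}$. This variable depends only on the first $t_j$ reads, and $|\bar Y_j-\bar Y_{j-1}|\le4b_{j-1}$. Define
$$T=\operatorname*{average}_{\text{pool }0}\,Y_0+\sum_{j=1}^J\ \operatorname*{average}_{\text{pool }j}\,(\bar Y_j-\bar Y_{j-1}).$$
By telescoping, $\mathbb ET=\mathbb E\bar Y_J$.

Say that $a$ *beats* $b$ if $T\le0$, and that $b$ beats $a$ otherwise. Let $\mathcal D(a)$ be the largest value of $W_p(\nu_a,\nu_b)$ over those $b$ that beat $a$, or zero if there are none. Select $\widehat\nu=\nu_{\widehat a}$, where $\widehat a$ minimizes $\mathcal D$.

**Step 3: the bias.** Let $a_*$ minimize $W_p(\nu_a,\mu)$. For the analysis, attach a point $X^\circ$ to each cell. In case (a), let $X^\circ=X$. In case (b), fix any $g\in\mathcal H$ and let $X^\circ=g(Z)$, where $Z\sim\lambda$ and $(X,g(Z))$ is an optimal coupling. The reads are independent of $Z$ given $X$. Put
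$$\Lambda=W_p(\nu_{a_*},\mu)+(\mathbb E\|X-X^\circ\|^p)^{1/p},\qquad w=3\operatorname{dist}(X,\operatorname{supp}\nu_{a_*})+\|X-X^\circ\|.$$
Then $\|w\|_{L^p}\le3\Lambda$, and the law of $X^\circ$ is within $\Lambda$ of $\nu_{a_*}$.

Fix a pair of candidates that contains $a_*$, and let $D$ be their distance. By (3.2), $r:=\|R(X^\circ)\|_{L^p}\le D+\Lambda$. Lemma 3.2 gives $\|\widetilde X_{t_j}-X^\circ\|\le w+2\xi_j$. Hence, by (3.4),
$$|Y_j-f(X^\circ)|\le V+C_0\xi_j^p,\qquad V:=\theta R(X^\circ)^p+C_0w^p.\tag{3.6}$$

By (3.5), we have $\xi_j\le\delta_j$ for all $j\le J$ outside an event of probability $C\epsilon^2$. Suppose these inequalities hold. If $\sigma>J$, then $|\bar Y_J-f(X^\circ)|\le V+b_J$. If $\sigma\le J$, then
$$4b_{\sigma-1}<|Y_\sigma-Y_{\sigma-1}|\le2V+2b_{\sigma-1},$$
so $b_{\sigma-1}<V$ and $|\bar Y_J-f(X^\circ)|\le2V$. Since $f$ has bounded oscillation and $\epsilon^2\le\epsilon^p$,
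$$|\mathbb ET-\mathbb Ef(X^\circ)|\le2\theta r^p+C(\Lambda^p+\epsilon^p).\tag{3.7}$$

**Step 4: pools $1,\dots,J$.** We have $\sum_{j\ge1}b_{j-1}^2/n_j\le C\epsilon^{2p}/H$. By Hoeffding's inequality, the total contribution of these pools is within $C\epsilon^p$ of its mean with probability at least $1-2e^{-H}$. In case (a) the same holds for pool 0, because $n_0\ge H\epsilon^{-2p}$.

**Step 5: pool 0 in case (b).** Write $n=n_0$ and $P_n$ for the average over this pool. Note that
$$H/n\le\ell^{-2}(\epsilon/h)^2\le(\epsilon/h)^p.\tag{3.8}$$
Put $F=f\circ g$ and $\rho=R\circ g$. Both are Lipschitz, and (3.3) gives $|\nabla F|\le32L\rho^{p-1}$ almost everywhere, with the convention $0^0=1$. Since $2(p-1)\le p$, it follows that $\|\nabla F\|_{L^2}\le Cr^{p-1}$.

Write $h=2^{-I}$. Let $F_i$ be the conditional expectation of $F$ on the dyadic cubes of side $2^{-i}$. The Poincaré inequality and (3.4) give
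$$\|F-F_i\|_{L^2}\le C2^{-i}r^{p-1},\qquad|F-F_I|\le\theta\rho^p+C_2h^p,\tag{3.9}$$
where $C_2=C_1(L\sqrt k)^p$. Decompose
$$Y_0=F_I(Z)+G_1+G_2+G_3.$$
Here $G_1$ is $F(Z)-F_I(Z)$ clipped to $[-C_2h^p,C_2h^p]$, and $G_2$ is $Y_0-F(Z)$ clipped to $[-C_0\xi_0^p,C_0\xi_0^p]$. By (3.6) and (3.9), the remainder satisfies
$$|G_3|\le2\theta\rho(Z)^p+C_0w^p.$$

*The term $F_I$.* Let $\chi_i^2=\sum_Q(P_n\mathbf 1_{\{Z\in Q\}}-\lambda(Q))^2/\lambda(Q)$, summed over dyadic cubes of side $2^{-i}$. Put $\Gamma=\sum_{i=1}^I2^{-i}\chi_i$. By Cauchy–Schwarz and (3.9),
$$|(P_n-P)F_I|\le\sum_{i=1}^I\|F_i-F_{i-1}\|_{L^2}\,\chi_i\le Cr^{p-1}\Gamma.$$
The variable $\Gamma$ does not depend on the pair of candidates. Since $\mathbb E\chi_i^2\le2^{ik}/n$, $k\ge2$ and $h^{-k}\le H$, we have $\|\Gamma\|_{L^2}\le Ih\sqrt{H/n}\le2\epsilon$.

*The terms $G_1$ and $G_2$.* Apply (2.1) with (3.9), and (2.2) with (3.5). Using (3.8), outside an event of probability $4e^{-H}$,
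$$|(P_n-P)G_1|\le C(\epsilon r^{p-1}+\epsilon^p),\qquad|(P_n-P)G_2|\le C\delta_0^p\,\epsilon/h=C\epsilon^p.$$

*The term $G_3$.* Let $\mathcal A$ be the event that every dyadic cube of side $h$ contains at most a fraction $2h^k$ of the latent points of the pool. This event does not depend on the pair. Since $nh^k\ge\ell^2$, Chernoff's bound gives $\mathbb P(\mathcal A^c)\le e^{k\ell-\ell^2/3}\le C\epsilon^2$.

Let $\underline\rho(z)$ be the infimum of $\rho$ on the cube of side $h$ containing $z$. Put $G_4=\min(\rho,L\sqrt k\,h)^p$, so that $\rho^p\le2\underline\rho^p+2G_4$. On $\mathcal A$ we have $P_n\underline\rho^p\le2r^p$. Also $PG_4\le r^p$ and $PG_4^2\le Ch^pr^p$. Thus (2.1) and (3.8) give $P_nG_4\le2r^p+C\epsilon^p$ outside an event of probability $2e^{-H}$. On these events $P_n\rho^p\le8r^p+C\epsilon^p$, and so
$$|(P_n-P)G_3|\le18\theta r^p+C(\epsilon^p+\Lambda^p+P_nw^p).$$

**Step 6: conclusion.** Put $\Omega^p=\Lambda^p+\epsilon^p$ in case (a), and $\Omega^p=\Lambda^p+\epsilon^p+\Gamma^p+P_nw^p$ in case (b). In both cases $\mathbb E\Omega^p\le C(\Lambda^p+\epsilon^p)$. In case (b), Young's inequality gives $Cr^{p-1}(\Gamma+\epsilon)\le\theta r^p+C'\Omega^p$.

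Take a union bound over the pairs that contain $a_*$, using $Me^{-H}\le\epsilon^2$. Outside an event of probability $C\epsilon^2$, every such pair satisfies
$$|T-\mathbb Ef(X^\circ)|\le21\theta r^p+C\Omega^p\le\tfrac14D^p+C'\Omega^p.$$
The last step uses $r^p\le2D^p+2\Lambda^p$. By (3.1), $a_*$ then beats every candidate at distance more than $C\Omega$ from it. Hence $\mathcal D(\widehat a)\le\mathcal D(a_*)\le C\Omega$.

If $\widehat a\ne a_*$, one of the two beats the other, so $W_p(\widehat\nu,\nu_{a_*})\le C\Omega$. On the exceptional event we use $W_p\le2$. Therefore $\mathbb EW_p^p(\widehat\nu,\mu)\le C(\Lambda^p+\epsilon^p)$. The rule does not depend on $g$, so in case (b) we may take the infimum over $g\in\mathcal H$. ∎

### 3.2. Proof of Theorem 2.4

If the latent coordinates of the deep cells were known, local polynomial regression would recover $g$. We make one candidate for each possible assignment of coordinates. The length of this list does not depend on the number of genes.

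**Lemma 3.3.** *Let $h=2^{-I}\le\frac12$, $\epsilon=h^\gamma$ and $N=h^{-k}$. There is an integer $K\le C\epsilon^{-k}$ with the following property. From $N$ cells of depth $\lceil s\epsilon^{-2}\rceil$ one can construct $K^N$ measures $\nu_\zeta$, each with at most $K$ atoms, such that*
$$\mathbb E\min_\zeta W_p^p(\nu_\zeta,\mu)\le C\big(A_p(\mu)^p+\epsilon^p\big)\quad\text{whenever }\mathbb E\|X\|_0\le s.$$

*Proof.* All polynomials below have degree less than $\gamma$ and coefficients in $\mathbb R^d$. Fix a large dyadic integer $B=B(k,\gamma)$. A set *fills* a cube $Q$ if it meets each of the $B^k$ congruent subcubes of $Q$. If $E$ fills $Q$, then every polynomial $P$ satisfies
$$\sup_Q\|P\|\le2\sup_{E\cap Q}\|P\|.\tag{3.10}$$
For scalar polynomials, this follows by scaling from the bound $\sup|\nabla P|\le C\sup|P|$ on the unit cube, once $B$ is large. The vector case follows by applying the scalar case to $\langle v,P\rangle$ for all $v\in[-1,1]^d$.

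*Construction.* Partition $[0,1]^k$ into dyadic cubes whose side lies in $(\epsilon/(2B),\epsilon/B]$. Let $\mathcal G$ be the set of their centers and $K=|\mathcal G|$. Let $\widehat X_1,\dots,\widehat X_N$ be the read frequencies of the cells.

Fix $\zeta=(\zeta_1,\dots,\zeta_N)\in\mathcal G^N$. For $z\in\mathcal G$, let $Q_i(z)$ be the dyadic cube of side $2^{-i}$ containing $z$. Let $i(z)$ be the largest $i\in\{0,\dots,I\}$ such that $\{\zeta_1,\dots,\zeta_N\}$ fills $Q_i(z)$. Choose a polynomial $\widehat P$ minimizing
$$\max_{l:\ \zeta_l\in Q_{i(z)}(z)}\|\widehat P(\zeta_l)-\widehat X_l\|,$$
and let $\widehat g_\zeta(z)$ be a point of $\Delta$ nearest to $\widehat P(z)$. Ties are broken in a fixed measurable way. If no such $i$ exists, let $\widehat g_\zeta(z)$ be a fixed point of $\Delta$. Set $\nu_\zeta=K^{-1}\sum_{z\in\mathcal G}\delta_{\widehat g_\zeta(z)}$.

*Analysis.* Fix $g\in\mathcal H$ and attach $Z_l\sim\lambda$ to each cell as in Step 3 above. Since $\widehat X_l$ is supported within the support of $X_l$,
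$$\mathbb E\|\widehat X_l-X_l\|^2\le\mathbb E\big[\|X_l\|_0\|\widehat X_l-X_l\|_2^2\big]\le\epsilon^2.$$
Put $e_l=\|\widehat X_l-g(Z_l)\|$ and $\Lambda=\epsilon+W_p(\mu,g_\#\lambda)$. The pairs $(Z_l,e_l)$ are i.i.d., and $\mathbb Ee_l^p\le\Lambda^p$.

Take $\zeta_l$ to be the center of the grid cube containing $Z_l$. For $i\le I$, the points $\zeta_l$ fill $Q_i(z)$ exactly when the points $Z_l$ do. A Taylor polynomial approximates $g$ on $Q_i(z)$ within $C2^{-i\gamma}$, and $\|g(\zeta_l)-g(Z_l)\|\le C\epsilon\le C2^{-i\gamma}$. Comparing $\widehat P$ with this polynomial through (3.10) gives, on the event $\{i(z)=i\}$,
$$\|\widehat g_\zeta(z)-g(z)\|^p\le C\Big(2^{-i\gamma p}+\sum_l\mathbf 1_{\{Z_l\in Q_i(z)\}}e_l^p\Big).\tag{3.11}$$

Put $x_i=N2^{-ik}=2^{(I-i)k}$. If $i(z)=i<I$, then for each $l$ the points other than $Z_l$ fail to fill $Q_{i+1}(z)$. This event is independent of $(Z_l,e_l)$ and has probability at most
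$$B^k\big(1-(2B)^{-k}2^{-ik}\big)^{N-1}\le Ce^{-cx_i}.$$
For $i=I$ we use the trivial bound $1\le Ce^{-cx_I}$. The index $i(z)$ is undefined with probability at most $Ce^{-cN}\le C\epsilon^p$.

Each $Z_l$ lies in $Q_i(z)$ for a fraction $2^{-ik}$ of the points $z\in\mathcal G$. Taking expectations in (3.11) and averaging over $z$ therefore yields
$$\frac1K\sum_{z\in\mathcal G}\mathbb E\|\widehat g_\zeta(z)-g(z)\|^p\le C\epsilon^p+C\sum_{i=0}^Ie^{-cx_i}\big(\epsilon^px_i^{\gamma p/k}+x_i\Lambda^p\big)\le C\Lambda^p.$$
The measure $K^{-1}\sum_z\delta_{g(z)}$ is within $C\epsilon$ of $g_\#\lambda$. The triangle inequality and the infimum over $g$ finish the proof. ∎

*Proof of Theorem 2.4.* Let $h$ be the least dyadic number with
$$h\ge C_3\max\big\{(s/m)^{1/(k+2\gamma)},\ (\log^4m/m)^{1/\kappa}\big\},$$
where $C_3\ge1$ is a large constant. If $h>1/2$, any point mass satisfies (2.3).

Otherwise put $\epsilon=h^\gamma$ and form the list of Lemma 3.3. On new cells, apply Theorem 2.3(b) with $M=K^N$ and $H=3N\ell$. When $k=p=1$, use part (a) instead, which has the same bound on the number of reads. The two stages together form a fixed design.

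Since $\ell\le C\log(1/h)\le C\log m$, the total number of reads is at most
$$2sh^{-k-2\gamma}+C\ell^4h^{-k-2\gamma}h^{-(\gamma-1)(2-2/p)}\le2sh^{-k-2\gamma}+Ch^{-\kappa}\log^4m.$$
This is at most $m$ when $C_3$ is large. Applying Theorem 2.3 conditionally on the list, and then Lemma 3.3, gives $\mathcal E_p(\widehat\mu,\mu)\le C(A_p(\mu)+h^\gamma)$. This is (2.3). ∎

**Remark 3.4.** Suppose a pool of $n'$ cells with target depth $t'$ is sequenced by random allocation, with weights $u_i\ge c_*/n'$ that may depend on the profiles. Spend $\lceil C_4n't'/c_*\rceil$ reads on it, where $C_4\ge2$, and keep the first $t'$ reads of each cell.

By Chernoff's bound, a given cell falls short with probability at most $e^{-C_4t'/8}$. All our target depths are at least $\log(1/h)$, and there are at most $Ch^{-C}$ cells. For large $C_4$, no cell falls short outside an event of probability $\epsilon^2$. Generate an infinite stream of reads for each cell before the allocation. Off that event, the estimator coincides with the one analyzed above. Hence (2.3) remains true, with $C$ depending also on $c_*$. Unlike [7], we require the lower bound on the weights for every cell.

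### 3.3. Proof of Theorem 2.5

We use Assouad's method [17] in the following form. For $\omega,\omega'\in\{\pm1\}^N$, let $\tau=\tau(\omega,\omega')$ be the fraction of coordinates in which they differ. Write $\omega'\sim\omega$ if they differ in exactly one.

**Lemma 3.5.** *Let $P_\omega$ be the law of the observations when the population is $\mu_\omega$. Suppose that $W_p(\mu_\omega,\mu_{\omega'})\ge\alpha\tau$ for all $\omega,\omega'$, and that $\sum_{\omega'\sim\omega}\mathrm{KL}(P_\omega\|P_{\omega'})\le N/2$ for all $\omega$. Then every estimator has $\max_\omega\mathbb E_\omega W_p(\widehat\mu,\mu_\omega)\ge\alpha/8$.*

*Proof.* If $\mu_{\widehat\omega}$ is a member of the family nearest to $\widehat\mu$, then $W_p(\widehat\mu,\mu_\omega)\ge\alpha\tau(\widehat\omega,\omega)/2$. By the inequalities of Pinsker and Jensen, the average total variation distance between neighbors is at most $1/2$. So for uniform $\omega$, the mean of $\tau(\widehat\omega,\omega)$ is at least $1/4$. ∎

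For $y\in[-1,1]^k$ and $v\in[-1,1]^q$, let $\Phi(y,v)\in\Delta$ have the $2k+2q$ nonzero coordinates
$$\frac{1\pm c_0y_i}{4k}\quad(i\le k),\qquad\frac{1\pm c_0v_j}{4q}\quad(j\le q).$$
Here $c_0\le1/2$ is a small constant. The map $\Phi$ is affine. Bounding $\mathrm{KL}$ by $\chi^2$ in the second formula, we have
$$\|\Phi(y,v)-\Phi(y',v')\|=\frac{c_0}{2k}|y-y'|_1+\frac{c_0}{2q}|v-v'|_1,\qquad\mathrm{KL}\big(\Phi(y,v)\|\Phi(y,v')\big)\le\frac{|v-v'|_2^2}q.\tag{3.12}$$

Fix a nonzero $\beta\in C_c^\infty((0,1)^k)$ with $0\le\beta\le1$ and $|\nabla\beta|\le1/2$. For a dyadic cube $Q=y_Q+[0,h]^k$, put $\beta_Q(y)=\beta((y-y_Q)/h)$. Sums $h^\gamma\sum_Q\pm\beta_Q$ have $\gamma$-Hölder norm bounded uniformly in $h\le1$ and in the signs.

In both constructions below, we reveal the coordinate $y$ of each cell when the cell is first used. This can only help the estimator. The law of $y$ will not depend on $\omega$, and neither does the conditional law of the design's next decision. By the chain rule, $\mathrm{KL}(P_\omega\|P_{\omega'})$ is then the sum of the expected conditional divergences of the reads.

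**The first term.** Take $q=\lfloor s/2\rfloor-k\ge cs$. Index the signs by pairs $(Q,j)$, so that $N=qh^{-k}$. Define
$$v_{\omega,j}=h^\gamma\sum_Q\omega_{Q,j}\beta_Q,\qquad g_\omega(z)=\Phi(z,v_\omega(z)).$$
For small $c_0$, the measures $\mu_\omega=(g_\omega)_\#\lambda$ belong to $\mathcal M_s$.

By (3.12), the function $\Phi(y,v)\mapsto|v-v_\omega(y)|_1/q$ is $C$-Lipschitz. Its integral is zero under $\mu_\omega$ and $2h^\gamma\tau\int\beta$ under $\mu_{\omega'}$. Hence $W_p\ge W_1\ge ch^\gamma\tau$.

Flipping the sign $(Q,j)$ affects only reads from cells with $y\in Q$, and each such read contributes at most $4h^{2\gamma}/q$. Therefore $\sum_{\omega'\sim\omega}\mathrm{KL}(P_\omega\|P_{\omega'})\le4mh^{2\gamma}$. Take the largest dyadic $h$ with $h^{k+2\gamma}\le q/(8m)$. Lemma 3.5 gives the bound $c(s/m)^{\gamma/(k+2\gamma)}$.

**The second term.** We fold the cube into two nearby sheets and perturb their densities in opposite directions. Take $q=1$ and a dyadic $h\le1/4$, and put
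$$\eta=h^{\gamma-1},\qquad\delta=h\eta^{1-1/p}.$$
Then $\eta h=h^\gamma$ and $\eta\delta^p=h^{\gamma p}$.

Index the signs by the $N=h^{-k}/4$ dyadic cubes that tile $\mathcal U=[0,\frac14]\times[0,1]^{k-1}$. Let
$$b_\omega=h^\gamma\sum_Q\omega_Q\beta_Q,\qquad T_\pm(y)=y\pm b_\omega(y)e_1,$$
where $e_1$ is the first coordinate vector. Since $|\partial_1b_\omega|\le\eta/2\le1/2$, the maps $T_\pm$ are diffeomorphisms. They preserve each $Q$ and are the identity outside $\mathcal U$.

In the rescaled coordinates of $Q$, each of these maps has the form $x\mapsto x\pm\eta\beta(x)e_1$, with Jacobian at least $1/2$. Its inverse has the form $x\mapsto x+\eta\widetilde\beta(x)e_1$. Here $\widetilde\beta$ is compactly supported in $(0,1)^k$, and its derivatives of each order are bounded uniformly in $\eta\le1$. Thus $T_\pm^{-1}-\mathrm{id}$ is again a sum of bumps of height $O(h^\gamma)$ and width $h$, with bounded $\gamma$-Hölder norm.

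Fix smooth functions $a:[0,1]\to[0,1]$ and $\chi:[0,1]\to[-1,1]$ such that

- $a(x)=x$ and $\chi(x)=1$ on $[0,\frac14]$;
- $a(x)=1-x$ and $\chi(x)=-1$ on $[\frac34,1]$;
- $a>\frac14$ on $(\frac14,\frac34)$.

Define
$$g_\omega(z)=\Phi\big(T_\pm^{-1}(a(z_1),z_2,\dots,z_k),\ \delta\chi(z_1)\big),$$
with the sign $+$ for $z_1\le1/2$ and $-$ otherwise. The two formulas agree for $z_1\in(\frac14,\frac34)$. So $\mu_\omega=(g_\omega)_\#\lambda\in\mathcal M_s$ for small $c_0$.

Over $\mathcal U$, the law of $(y,v)$ lives on the two sheets $v=\pm\delta$, with densities $1\pm\partial_1b_\omega(y)$. Elsewhere it does not depend on $\omega$. In particular, neither the support of $\mu_\omega$ nor the law of $y$ depends on $\omega$.

*Separation.* Given $\omega\ne\omega'$, set
$$\Psi=h\sum_{Q:\ \omega_Q\ne\omega'_Q}\omega_Q\,\partial_1\beta_Q,\qquad\varphi(\Phi(y,v))=\Psi(y)\,v/\delta.$$
Then $\int\varphi\,d(\mu_\omega-\mu_{\omega'})=4\eta\int\Psi^2=c\eta\tau$.

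Let $x=\Phi(y,v)$ and $x'=\Phi(y',v')$ lie in the common support. If they lie over $\mathcal U$ on opposite sheets, then $\|x-x'\|\ge c\delta$ and $|\varphi(x)-\varphi(x')|\le C$. In every other case $|\varphi(x)-\varphi(x')|\le|\Psi(y)-\Psi(y')|$. Hence
$$|\varphi(x)-\varphi(x')|\le C\big(\|x-x'\|/h+\|x-x'\|^p/\delta^p\big).$$
Under any coupling, the left side is nonzero with probability at most $\tau$. Write $W=W_p(\mu_\omega,\mu_{\omega'})$ and apply Hölder's inequality to an optimal coupling. This gives
$$c\eta\tau\le C\big(W\tau^{1-1/p}/h+W^p/\delta^p\big).$$
Whichever term on the right is larger, we get $W\ge ch^\gamma\tau^{1/p}\ge ch^\gamma\tau$.

*Information.* Flip the sign of $Q$. Reads from cells with $y\notin Q$ keep their conditional law. For a cell with $y\in Q$, the prior log-odds of the two sheets change by at most $C\eta$. The likelihood of the cell's earlier reads given its sheet does not involve $\omega$, and the design's decisions depend only on observed quantities. So the posterior log-odds $\vartheta$ change by the same amount, whatever the history.

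The posterior mean of $v$ is $\delta\tanh(\vartheta/2)$, and so it changes by at most $C\eta\delta$. Since $\Phi$ is affine, the cell's next read has law $\Phi(y,\delta\tanh(\vartheta/2))$. By (3.12), this read contributes at most $C\eta^2\delta^2$. Summing over reads and cubes,
$$\sum_{\omega'\sim\omega}\mathrm{KL}(P_\omega\|P_{\omega'})\le Cm\eta^2\delta^2=Cmh^{\kappa-k}.$$
This is at most $N/2$ for the largest dyadic $h\le cm^{-1/\kappa}$. Lemma 3.5 gives the bound $cm^{-\gamma/\kappa}$. The larger of the two lower bounds is at least half their sum. ∎

### 3.4. Proofs of Theorem 2.6 and Corollary 2.7

*Proof of Theorem 2.6(a).* Let $h$ be the least dyadic number above $C_5(s\log^4m/m)^{1/(k+4\gamma-2)}$. We may assume $h\le1/2$. At this $h$, the construction of Section 3.2 needs at most $n$ cells, each of depth at most $t$, where
$$n=\lceil Ch^{-(k+2\gamma-2)}\log^3m\rceil,\qquad t=\lceil Csh^{-2\gamma}\log m\rceil.$$
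For large $C_5$ we have $\lceil C_4nt/c_*\rceil\le m$. Put $n$ cells in one pool, assign their roles in advance, and discard surplus reads. Remark 3.4 gives risk at most $C(A_p(\mu)+h^\gamma)$. ∎

*Proof of Theorem 2.6(b).* We prove one bound for few cells and one for shallow cells.

First use the folded family of Section 3.3 and reveal all $n$ profiles. Neighbors satisfy $\mathrm{KL}(\mu_\omega\|\mu_{\omega'})\le C\eta^2h^k$, so the sum in Lemma 3.5 is at most $Cn\eta^2$. Taking $h$ to be a small multiple of $n^{-1/(k+2\gamma-2)}$ shows that the risk is at least
$$c\,n^{-\gamma/(k+2\gamma-2)}.\tag{3.13}$$
This is the sampling lower bound of [10], in our setting.

Next let $t=\lceil C(m/n+\log m)\rceil$, with $C$ large. The probability that some cell receives more than $t$ reads is at most
$$n\big(em/(nt)\big)^t\le em\,2^{1-t}\le1/4.$$

Fix an integer $J\ge1$, and let $\mathsf P_J$ be the Legendre polynomial of degree $J$. The densities $\frac12$ and $\frac12+\frac14\mathsf P_J$ on $[-1,1]$ are distinct, and their moments of order below $J$ agree. Their quantile functions $v_0,v_1$ are smooth. For small $\epsilon$, the maps $z\mapsto\Phi(0,\epsilon v_i(z_1))$, with $q=1$, define two members of $\mathcal M_s$ at distance at least $c_J\epsilon$.

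Relative to the profile $\Phi(0,0)$, a sequence of $t$ reads from $\Phi(0,v)$ has likelihood ratio $\prod_{l\le t}(1+c_0v\sigma_l)$. Here $\sigma_l=\pm1$ on the two genes that carry $v$, and $\sigma_l=0$ otherwise. Under $\Phi(0,0)$, products of the $\sigma_l$ over distinct index sets are orthogonal and have $L^2$ norm at most 1. If $t\epsilon^2\le1$, the squared $L^2$ distance between the two mixed likelihood ratios is therefore at most
$$4\sum_{j\ge J}\binom tj\epsilon^{2j}\le4e(t\epsilon^2)^J.$$

At most $m$ cells receive reads, and the allocation has the same law under both populations. Hence the total variation distance between the two experiments is at most $\frac14+2m(t\epsilon^2)^{J/2}$. This is at most $1/2$ for $\epsilon=c_Jt^{-1/2}m^{-1/J}$. By the two-point bound, the risk is at least
$$c_J\,m^{-1/J}(m/n+\log m)^{-1/2}.\tag{3.14}$$
If $n\le m^{(k+2\gamma-2)/(k+4\gamma-2)}$, use (3.13). Otherwise use (3.14) with $J>2/\iota$. ∎

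**Remark 3.6.** The noisy empirical distribution does not benefit from smoothness. Take $\mu=\Phi(\cdot,0)_\#\lambda$ with $q=1$, equal weights, and $n\le m$. A volume bound shows that every measure with $n$ atoms is at $W_1$ distance at least $cn^{-1/k}$ from $\mu$.

The 1-Lipschitz function $|x_{2k+1}-x_{2k+2}|$ vanishes on the support of $\mu$. At the read frequencies of a cell of depth $j\ge1$ it equals $|\sigma_1+\dots+\sigma_j|/j$. Comparing second and fourth moments shows that this has mean at least $cj^{-1/2}$. Each cell has depth in $[1,4m/n]$ with probability at least $\frac34-e^{-1}$. Consequently
$$\mathbb EW_1(\widehat\mu_n(m),\mu)\ge c\max\{n^{-1/k},\sqrt{n/m}\}\ge cm^{-1/(k+2)}.$$

*Proof of Corollary 2.7.* Both candidates have at most $K=\lceil Cm^k\rceil$ atoms. Apply Theorem 2.3(a) on new cells, with $M=2$, $H=3\ell$ and $\epsilon=C(\log^4m/m)^{1/(2p)}$. For large $C$ this takes at most $m$ reads. If $\epsilon>1/2$, the claim is trivial. ∎

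## 4. Conclusion and future works

For smooth populations, the exponent $1/(k+2)$ improves to $\gamma/\kappa$, and no design can improve it further. To reach error $\epsilon$, it suffices to read about $\epsilon^{-k/\gamma}$ cells at the depth $s\epsilon^{-2}$ prescribed in [7]. All other cells are read at depths that do not depend on the number of expressed genes.

Several questions remain open.

- Our bounds differ by a factor $\log^4m$ in the budget when the last term of (2.3) dominates. We do not know how much of this factor is necessary.
- The estimator compares exponentially many candidates, and we have not tested it on data. It would be useful to know whether a polynomial-time method attains the same rate.
- The design uses $k$, $\gamma$ and an upper bound on the mean sparsity. We have not determined the cost of learning these from the reads.
- We have not found the rate for $p>2$, or for curves ($k=1$) with $p>1$.
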